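# ACT-FL: Optimal Round Complexity from One Averaged Gradient per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

In a shared-query federated protocol, all clients evaluate gradients at the same $K$ points and upload only their average. Heterogeneity then cancels exactly, but the server sees a single vector per round. We determine what this vector is worth for convex objectives. The task is to match, up to $\epsilon$, the best loss that a model of norm at most $D$ retains under Gaussian perturbations of scale $h$.

We propose Adaptive Common-Tube Federated Learning (ACT-FL), which draws the shared points from a Gaussian stretched along a predicted direction and reshapes it by rank-one updates. It solves the task in $\tilde O((D/h)^{2/3})$ rounds, without smoothness, client similarity or any dependence on the dimension $d$. This is optimal up to logarithms, even among protocols with adaptive local steps and unlimited messages. Protocols that query one point per round need $\tilde\Omega((D/h)^2)$ rounds.

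As a consequence, Lipschitz convex optimization takes $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds of one averaged gradient each. This improves the $d^{1/4}/\epsilon$ bound of distributed randomized smoothing.

## 1 Introduction

A federated client can usually afford many gradient evaluations for each vector it uploads. FedAvg spends them on local steps (McMahan et al., 2017). CTP-FL (Liu, 2026) spends them on points $z_1,\dots,z_K$ that are common to all $N$ clients and lie on a predicted segment. The server receives

$$
v=\frac1{NK}\sum_{i=1}^N\sum_{k=1}^K g_i(z_k), \tag{1}
$$

where $g_i$ is a stochastic gradient of client $i$'s objective $F_i$. The mean of $v$ depends only on $F=\frac1N\sum_iF_i$.

The rate proved for CTP-FL, on smooth non-convex objectives, is also attained by placing all $K$ points at the current model. That paper closes by asking when spreading the points helps at equal computation and communication. We give a sharp answer for convex objectives.

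**What is lost in the average?** Parallel optimization uses many gradients per round to save rounds. Its faster methods inspect the gradients individually and solve a local subproblem with them. The average (1) discards this information. For a general Lipschitz convex $F$, the best bound we know of under (1) is $\tilde O(\min\{\epsilon^{-2},\,d^{1/4}/\epsilon,\,d\})$. The middle term comes from randomized smoothing with a fixed distribution.

**A tube that adapts to the objective.** We thicken the predicted segment into a Gaussian tube and make its covariance an optimization variable. When the server meets a direction of high curvature, it narrows the tube in that direction. This improves the preconditioner, and by convexity it also lowers the average loss over the tube. The rounds spent learning curvature are therefore paid for by the potential that proves acceleration.

**Guarantee and scope.** For $Z\sim\mathcal N(0,I_d)$, define

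$$
\mathrm{OPT}=\min_{\|u\|\le D}\ \mathbb E\,F(u+hZ). \tag{2}
$$

A protocol *succeeds* if its output satisfies $F(\hat x)\le \mathrm{OPT}+\epsilon$. The flatter the minimum, the larger the scale $h$ at which (2) stays close to the true optimum. For $G$-Lipschitz convex $F$ with $h\le D$ and $\epsilon\le Gh$, the number of rounds needed is

$$
\tilde\Theta\big((D/h)^{2}\big)\ \text{ with one query point},\qquad
\tilde\Theta\big((D/h)^{2/3}\big)\ \text{ with the average (1)}.
$$

The first lower bound holds for every $K$, so the separation holds at matched budgets. We assume full participation. Our method uses $K=\tilde O(\epsilon^{-2})$ evaluations per round, so it minimizes rounds and not total computation.

Our contributions are:

- We give a protocol that observes only the averages (1) and succeeds in $\tilde O((D/h)^{2/3})$ rounds (Theorem 4.3). This is the main result.
- We derive $\tilde O(d^{1/3}\epsilon^{-2/3})$ one-vector rounds for Lipschitz convex optimization. This is a polynomial improvement throughout $\epsilon^{-1}\ll d\ll\epsilon^{-4}$ (Corollary 5.1).
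- We adapt classical hard instances to show that local steps and longer messages cannot improve the exponent $2/3$, and that single-point protocols have exponent $2$ (Theorems 4.4 and 4.5).

## 2 Related Work

**Heterogeneity and common queries.** SCAFFOLD (Karimireddy et al., 2020) and FedAvg-M (Cheng et al., 2024) control the drift of local models, whereas CTP-FL avoids it. Scaman et al. (2018) already used common queries to distribute the randomized smoothing of Duchi et al. (2012). They obtained $O(d^{1/4}/\epsilon)$ rounds under a Lipschitz bound on the global objective. If every client is convex and $G_{\rm loc}$-Lipschitz, their primal–dual method takes $O(G_{\rm loc}D/\epsilon)$ rounds. The constant $G_{\rm loc}$ grows with heterogeneity.

**Parallel convex optimization.** Bubeck et al. (2019) and Carmon et al. (2023) achieve depth $\tilde O(d^{1/3}\epsilon^{-2/3})$ when polynomially many gradients are observed individually in each round. The exponent in $(D/h)^{2/3}$ is that of ball acceleration (Carmon et al., 2020). What is new here is that one averaged vector per round suffices. With exact oracles and individually observed answers, Peng and Wu obtain $d^{1/2+o(1)}$ rounds at inverse-polynomial accuracies below $d^{-1/4}$, as reported in arXiv:2612.49284.

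**Learning curvature from few vectors.** Liu et al. (2023) exploit a bounded Hessian trace for quadratics and for objectives with Lipschitz Hessians. Karmarkar et al. (2026) solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix–vector products. Each of their inner steps either makes progress or improves a model of the matrix. We use a similar dichotomy, but have no fixed matrix to learn.

**Borrowed tools.** Our inner objective is that of Gaussian variational inference (Opper and Archambeau, 2009). Its barrier is also the quasi-Newton potential of Byrd and Nocedal (1989). Lemma A.2 extends the Hessian stability lemma of Jambulapati et al. (2024) to rank-one changes of covariance. Estimating gradient differences through differences of Gaussian densities follows Carmon et al. (2023). The outer potential is in the style of linear coupling (Allen-Zhu and Orecchia, 2017). The sources of the hard instances are given in Appendix B.

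## 3 The Proposed Algorithm

### 3.1 Problem Setup

We compare three classes of randomized protocols. In each, the output may be any point of $\mathbb R^d$.

- A **single-point** protocol makes all evaluations of a round at one point. Its messages are unrestricted.
- A **shared-query** protocol chooses $z_1,\dots,z_K$ before the round and observes only (1).
- An **unrestricted** protocol lets each client make $K$ adaptive queries to its own objective per round. All information is then shared.

A shared-query protocol sends one vector in each direction. The server broadcasts $v$, and the clients reproduce the next points from a shared random seed.

The notation $\tilde O$ hides powers of logarithms of $GD/\epsilon$, $D/h$ and the inverse failure probability. In lower bounds, $\tilde\Omega$ also hides $\log(NK)$.

### 3.2 From a Predicted Segment to a Gaussian Tube

Replacing $F_i(x)$ by $F_i(hx)$, we take $h=1$ and $D\ge1$ in this section and in Appendix A.

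The state consists of a model $x$, a predicted direction $w\in\mathbb R^d$, a weight $A>0$, and a covariance $\Sigma\succ0$ on $\mathbb R^{d+1}$. Write $S=\Sigma^{1/2}$ and define

$$
L(\xi,s)=\xi+sw,\qquad (\xi,s)\in\mathbb R^d\times\mathbb R .
$$

Query points have the form $x+L\zeta$. The coordinate $s$ moves along the predicted line, and $\xi$ thickens that line. The tube with offset $m\in\mathbb R^{d+1}$ is the law of $x+L(m+SZ)$, where $Z$ is now standard Gaussian in $\mathbb R^{d+1}$. We score it by

$$
J(m,\Sigma)=\mathbb E f(m+SZ)+\tfrac12\|m\|^2+B(\Sigma), \tag{3}
$$

where

$$
f(\zeta)=A\,F(x+L\zeta)-\alpha\langle w,L\zeta\rangle,\qquad
B(\Sigma)=\tfrac12\big(\operatorname{tr}\Sigma-(d+1)-\log\det\Sigma\big)\ge0 .
$$

The whitened Hessian at a shift $a$ is

$$
M(a)=S\,\nabla_m^2J(m+Sa,\Sigma)\,S .
$$

At the optimal covariance, $M(0)=I$. The algorithm checks this identity only along directions that it is about to use.

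### 3.3 Adaptive Common-Tube Federated Learning

The parameters, whose constants are not optimized, are

$$
\begin{gathered}
\ell=\log\frac{4GD}{\epsilon},\quad
n=\Big\lceil\max\{(9\ell D)^{2/3},(360\ell)^2\}\Big\rceil,\quad
\alpha=\frac{9\ell}{n},\quad W=5\sqrt n,\\
A_t=\frac{4n}{\epsilon}\Big(1+\frac\alpha8\Big)^{t-n},\quad
\Gamma=A_nGW+\alpha W^2,\quad P=100\log(2\Gamma),\\
\theta=\frac1{10\sqrt P},\qquad \eta=\frac\theta{10},\qquad U=\Big\lceil\frac{80n}{\theta^2}\Big\rceil .
\end{gathered} \tag{4}
$$

Every estimate below is computed from logarithmically many averages (1), as described in Appendix A.1. An *attempt* ends either with an *improvement* of the tube or by *accepting* it.

**Algorithm 1: ACT-FL**

Start with $x=w=0$ and $\Sigma=I$. For $t=0,\dots,n-1$:

1. If $\max\{\|w\|,\|w+\alpha x\|\}>4\sqrt n$, **return** $x$.
2. Set $A=A_t$ and $m=0$. Repeat Algorithm 2 until it accepts. If the total number of improvements in the whole run reaches $U$, **return** $x+Lm$ at once.
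3. Compute an estimate $\hat p$ of $p=A\,\mathbb E\nabla F(x+L(m+SZ))$.
4. Let $b=-\alpha Lm-\hat p/8$ and $T(\xi,s)=(\xi-sb,s)$. Update
$$x\leftarrow x+Lm,\qquad w\leftarrow w+b,\qquad \Sigma\leftarrow T\Sigma T^\top .$$

After the last iteration, **return** $x$.

**Algorithm 2: One attempt on $(m,\Sigma)$**

The subroutine $\mathrm{Test}(e)$ passes if $e=0$. Otherwise it normalizes $e$ and computes an estimate $\hat C$ of $e^\top M(0)e$. It passes if $|\hat C-1|<1/4$. If it does not pass, it sets

$$
\Sigma\leftarrow S\big(I+(\varsigma^2-1)ee^\top\big)S,\qquad \varsigma=1-\theta^2\operatorname{sign}(\hat C-1),
$$

and the attempt ends with an **improvement**.

1. Clip the eigenvalues of $S$ to $[1/(2\Gamma),1]$ and set $\Sigma=S^2$.
2. Compute an estimate $\hat g_0$ of $\nabla_mJ(m,\Sigma)$. Set $\gamma_0=S\hat g_0$ and $a_0=0$. Run $\mathrm{Test}(Se_{d+1})$ and $\mathrm{Test}(\gamma_0)$.
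3. If $\|\gamma_0\|>\theta/2$, set $m\leftarrow m-\frac\theta4S\gamma_0/\|\gamma_0\|$ and end with an **improvement**.
4. For $j=0,\dots,j_*-1$, where $j_*=\lceil\log_2\Gamma\rceil$:
   - Set $a_{j+1}=a_j-\gamma_j$.
   - Obtain $\hat g_{j+1}$ by adding to $\hat g_j$ an estimate of $\nabla_mJ(m+Sa_{j+1},\Sigma)-\nabla_mJ(m+Sa_j,\Sigma)$. Set $\gamma_{j+1}=S\hat g_{j+1}$.
   - If $\|\gamma_{j+1}\|>\|\gamma_j\|/2$, run Test on both vectors $\gamma_j/\|\gamma_j\|\pm\gamma_{j+1}/\|\gamma_{j+1}\|$.
5. Set $m\leftarrow m+Sa_{j_*}$ and **accept**.

### 3.4 Why Reshaping the Tube Pays for Itself

Step 4 of an attempt is Newton's method with $\Sigma$ in place of the inverse Hessian. If it contracts, it reaches an approximate proximal point in logarithmically many steps. If it does not, two consecutive residuals expose a direction in which $\Sigma$ is wrong. Correcting that direction lowers $J$ by $\Omega(1/\ell)$.

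The shear $T$ lets the predicted direction change while the tube itself stays the same. Earlier corrections are therefore kept, and an outer iteration raises the overall potential by only $O(1)$.

That potential starts at $\tilde O(n+D^2/n^2)$. This quantity bounds the number of corrections that can occur before the target value is reached. Taking $n\approx D^{2/3}$ balances the two terms.

## 4 Theoretical Analysis

**Assumption 4.1 (Global regularity).** The average $F$ is convex and $G$-Lipschitz on $\mathbb R^d$.

**Assumption 4.2 (Stochastic gradients).** Each $F_i$ is locally Lipschitz. For almost every $x$,

$$
\mathbb E g_i(x)=\nabla F_i(x),\qquad \mathbb E\|g_i(x)-\nabla F_i(x)\|^2\le\sigma^2 .
$$

Different evaluations use independent randomness.

Individual clients may be non-convex, and their gradients may be arbitrarily large and dissimilar.

**Theorem 4.3 (Round complexity of ACT-FL).** *Let Assumptions 4.1 and 4.2 hold. Let $0<h\le D$, $0<\epsilon\le GD$, $0<\delta\le1/2$ and $\ell=\log(4GD/\epsilon)$. ACT-FL can be run as a shared-query protocol with*

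$$
\boxed{\;R=O\!\Big(\Big(\frac Dh\Big)^{2/3}\ell^4\log\frac{\ell D}{h\delta}\Big)\ \text{ rounds},\qquad
K=O\!\Big(\frac{(G^2+\sigma^2/N)D^2}{\epsilon^2}\,\ell^7\Big).\;}
$$

*With probability at least $1-\delta$, its output satisfies*

$$
\boxed{\;F(\hat x)\le\min_{\|u\|\le D}\mathbb E F(u+hZ)+\epsilon .\;}
$$

The proof is in Appendix A. It tolerates arbitrary errors of size $\tilde\Theta(\epsilon/D)$ in the averaged gradients, so it does not rely on infinitely precise messages.

The next result shows that the shared-query restriction costs only logarithmic factors in rounds.

**Theorem 4.4 (Lower bound for all protocols).** *Let $N\ge2$, $K\ge1$ and $\epsilon\le Gh$. Let $Q$ be a positive integer with*

$$
100\,Q^{3/2}\sqrt{\log(2NKQ)}\le D/h .
$$

*There is a dimension $d=O(Q^3\log(2NKQ))$ in which every unrestricted protocol with fewer than $Q$ rounds fails with probability at least $2/3$ on some instance. The instance has convex $G$-Lipschitz clients with exact values and subgradients. Hence $\tilde\Omega((D/h)^{2/3})$ rounds are necessary.*

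**Theorem 4.5 (Querying one point per round).** *Let $\epsilon\le Gh$, and let $Q\ge8$ be an integer with $4\sqrt{2Q\log(2Q)}\le D/h$. Every single-point protocol with at most $Q/16$ rounds fails with probability at least $2/3$ on some instance in $\mathbb R^Q$. The instance has identical convex $G$-Lipschitz clients with exact values and subgradients.*

*Conversely, with exact values and subgradients of $F$, $O((D/h)^2)$ single-point rounds suffice under Assumption 4.1 in every dimension.*

Both theorems are proved in Appendix B.

## 5 Consequences and Comparison

To obtain an ordinary optimization guarantee, choose $h$ so that smoothing raises the loss by at most $\epsilon$.

**Corollary 5.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\epsilon\le GD$. With probability at least $1-\delta$, ACT-FL finds $\hat x$ with $F(\hat x)\le\min_{\|u\|\le D}F(u)+2\epsilon$ in the following numbers of one-vector rounds.*

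1. *For general $F$: $\tilde O\big(d^{1/3}(GD/\epsilon)^{2/3}\big)$.*
2. *If $F(x)=\mathbb E_{(y,\phi)}\,\phi(\langle y,x\rangle)$ with convex $1$-Lipschitz losses $\phi$ and $\mathbb E\|y\|\le G$: $\tilde O\big((GD/\epsilon)^{2/3}\big)$.*
3. *If $F$ is $C^2$ and $\operatorname{tr}\nabla^2F\le\tau$ everywhere: $\tilde O\big(1+(\tau D^2/\epsilon)^{1/3}\big)$.*

*Proof.* The bias $\mathbb EF(u+hZ)-F(u)$ is at most $Gh\sqrt d$ in case 1. It is at most $h\,\mathbb E|\langle y,Z\rangle|\le Gh$ in case 2. In case 3, the heat equation bounds it by $\tau h^2/2$. Apply Theorem 4.3 with $h=\epsilon/(G\sqrt d)$, $h=\epsilon/G$ and $h=\min\{D,\sqrt{2\epsilon/\tau}\}$, respectively. ∎

**Table 1.** Lipschitz convex optimization with $G=D=1$. Logarithms are omitted.

| Method | Vectors per client per round | Rounds | Condition on each client |
|---|---|---|---|
| Subgradient or cutting-plane methods | $1$ | $\min\{\epsilon^{-2},d\}$ | none |
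| Randomized smoothing (Duchi et al.; Scaman et al.) | $1$ | $d^{1/4}\epsilon^{-1}$ | none |
| Primal–dual (Scaman et al.) | $1$ | $G_{\rm loc}\,\epsilon^{-1}$ | convex, $G_{\rm loc}$-Lipschitz |
| Bubeck et al.; Carmon et al. (2023) | polynomially many | $d^{1/3}\epsilon^{-2/3}$ | none |
| **ACT-FL** | $1$ | $d^{1/3}\epsilon^{-2/3}$ | none |

For example, at $\epsilon=d^{-3/4}$ the first two rows give $d$ rounds, while ACT-FL needs $d^{5/6}$.

**Scope of the comparison.** Theorem 4.4 proves optimality in terms of $D/h$. It does not prove that each specialization in Corollary 5.1 is optimal within its own class. Randomized smoothing also uses fewer gradient evaluations in total than ACT-FL. We report no experiments.

## 6 Conclusion

For convex objectives, spreading the shared queries reduces the round complexity from $(D/h)^2$ to its cube root at the same communication per round. Up to logarithms, neither local adaptivity nor longer messages can reduce it further. The gain comes from adapting the query distribution, which turns each curvature correction into a decrease of the potential.

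Two questions remain open. One is whether the same rounds can be achieved with $\tilde O(\epsilon^{-2})$ evaluations per client in total. The other is whether Corollary 5.1(1) is optimal among one-vector protocols for $\epsilon^{-1}\ll d\ll\epsilon^{-4}$.

## Appendix A: Convergence Analysis of ACT-FL

Recall that $h=1$ and $D\ge1$. Fix a minimizer $u$ in (2). The choices (4) imply

$$
\alpha W\le\tfrac18,\qquad \alpha D\le\sqrt n,\qquad A_0GD\le n,\qquad P\ge100,\qquad \theta\le\tfrac1{100}. \tag{5}
$$

The third inequality uses $(1+\alpha/8)^n\ge e^{\alpha n/9}=4GD/\epsilon$. Moreover, $n=O(\ell^2D^{2/3})$ and $225\le\Gamma=O(\ell^3GD/\epsilon)$. Hence $j_*$ and $\theta^{-2}$ are both $O(\ell)$.

Whenever Step 1 of Algorithm 1 does not return, we have $\|w\|\le W$ and $\|L\|=\sqrt{1+\|w\|^2}\le W$. So during every attempt, $f$ is convex and $\Gamma$-Lipschitz.

### A.1 Estimates from plain averages

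Set $\varrho=\eta/(A_nW)$ and $K=\lceil36(G^2+\sigma^2/N)/\varrho^2\rceil$.

**Lemma A.1 (Signed averages).** *Let $\nu$ be a known integrable function on $\mathbb R^{d+1}$. In $2k$ shared-query rounds, the vector $\int\nabla F(x+L\zeta)\,\nu(\zeta)\,d\zeta$ can be estimated within $\varrho\|\nu\|_1$, with failure probability at most $2e^{-k/8}$.*

*Proof.* First let $\nu$ be a probability density. Query $K$ independent points $x+L\zeta$ with $\zeta\sim\nu$. Since $L$ is onto, these points have a density, and Assumption 4.2 applies almost surely. The average (1) is unbiased and has mean squared error at most $(G^2+\sigma^2/N)/K$. It is therefore within $\varrho/3$ of the target with probability at least $3/4$.

Repeat for $k$ rounds. By Hoeffding's inequality, more than half of the results are within $\varrho/3$, except with probability $e^{-k/8}$. Select a result that is within $2\varrho/3$ of more than half of the results. On the good event one exists, and any such result is within $\varrho$ of the target.

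For general $\nu$, apply this to its normalized positive and negative parts and combine the two estimates. ∎

Almost everywhere, $\nabla f(\zeta)=L^\top(A\nabla F(x+L\zeta)-\alpha w)$. The lemma thus estimates $\int\nabla f\,\nu$ within $\eta\|\nu\|_1$. The terms coming from $\frac12\|m\|^2$ are known exactly. We use three kinds of $\nu$.

- A Gaussian density gives $\hat g_0$ within $\eta$. It also gives $\hat p$ within $A\varrho\le1/(2W)$.
- The difference of the densities of $\mathcal N(m+Sa_{j+1},\Sigma)$ and $\mathcal N(m+Sa_j,\Sigma)$ has $L^1$ norm at most $\|\gamma_j\|$, by Pinsker's inequality. It gives the increment in Step 4 within $\eta\|\gamma_j\|$.
- For a unit vector $e$, Gaussian integration by parts gives
$$e^\top M(0)e=\big\langle Se,\ \mathbb E[\langle e,Z\rangle\nabla f(m+SZ)]\big\rangle+\|Se\|^2. \tag{6}$$
Since $\mathbb E|\langle e,Z\rangle|\le1$ and $\|Se\|\le1$, we obtain $\hat C$ within $\eta$.

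In each case, the positive and negative parts of $\nu$ are Gaussian except along one whitened direction. Sampling from them is a one-dimensional problem.

Every execution has at most $U+n=O(n\ell)$ attempts, and hence $O(n\ell^2)$ estimates. Take $k=O(\log(n\ell/\delta))$. A union bound shows that all estimates have the stated accuracy with probability at least $1-\delta$. **The rest of the analysis is deterministic on this event.**

### A.2 One attempt

Fix $(m,\Sigma)$ after clipping, and put $\tilde f(a)=f(m+Sa)$. This function is convex and $\Gamma$-Lipschitz. For a unit vector $e$, its distributional derivative $\partial_e^2\tilde f$ is a nonnegative measure $\omega_e$. For a Gaussian density $q$, define

$$
c_e(q)=\int q\,d\omega_e=-\int\partial_e\tilde f\,\partial_eq,\qquad C_e(q)=c_e(q)+\|Se\|^2 .
$$

Then $e^\top M(a)e=C_e(\mathcal N(a,I))$.

**Lemma A.2 (Stability of curvature).** *Let $q_0=\mathcal N(0,I)$. Let $q_1$ be either $\mathcal N(a,I)$ with $\|a\|\le\theta$, or $\mathcal N(0,I+(\varsigma^2-1)ee^\top)$ with $|\varsigma-1|\le\theta^2$. Then*

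$$
\frac1{1.02}\le\frac{1+C_e(q_1)}{1+C_e(q_0)}\le1.02 .
$$

*Proof.* Let $(q,q')$ be the two densities in either order. Define

$$
\kappa^P=\int (q')^Pq^{1-P},\qquad q''=(q')^Pq^{1-P}/\kappa^P .
$$

Recall that $P\theta^2=0.01$. In the case of a shift, $q''$ is Gaussian with identity covariance, and $\log\kappa=(P-1)\|a\|^2/2\le0.005$.

In the case of a rescaling, let $\lambda,\lambda'$ be the precisions of $q,q'$ along $e$. One equals $1$ and the other is within $3\theta^2$ of $1$. So $q''$ is Gaussian with precision $\lambda''=\lambda+P(\lambda'-\lambda)\in[0.97,1.03]$ along $e$, and

$$
\log\kappa=\tfrac12\log\lambda'-\tfrac{P-1}{2P}\log\lambda-\tfrac1{2P}\log\lambda''\le2\theta^2+\tfrac{0.02}P\le0.005 .
$$

In both cases $c_e(q'')\le\Gamma\int|\partial_eq''|\le2\Gamma$. Since $q'=\kappa\,q^{1-1/P}(q'')^{1/P}$, Hölder's inequality for $\omega_e$ gives

$$
c_e(q')\le\kappa\,(2\Gamma)^{1/P}c_e(q)^{1-1/P}\le e^{0.015}\big(c_e(q)+0.01\big).
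$$

Here we used $c^{1-1/P}\le c+1/P$ for $c\ge0$. Adding $1+\|Se\|^2$ gives $1+C_e(q')\le1.02\,(1+C_e(q))$. ∎

**Lemma A.3 (Outcome of a test).** *If $\mathrm{Test}(e)$ does not pass, its update lowers $J$ by at least $\theta^2/6$. If it passes, then*

$$
|e^\top(M(a)-I)e|\le\tfrac13\|e\|^2\qquad\text{for all }\|a\|\le\theta. \tag{7}
$$

*Proof.* We may assume $\|e\|=1$. If the test passes, then $C_e(q_0)\in[0.74,1.26]$. Lemma A.2 gives $e^\top M(a)e\in[0.70,1.31]$, which implies (7).

Otherwise, let $\Sigma_\varsigma=S(I+(\varsigma^2-1)ee^\top)S$ and $q^{\varsigma}=\mathcal N(0,I+(\varsigma^2-1)ee^\top)$. Since $\partial_\varsigma q^{\varsigma}=\varsigma\,\partial_e^2q^{\varsigma}$,

$$
\frac d{d\varsigma}J(m,\Sigma_\varsigma)=\varsigma\,C_e(q^{\varsigma})-\frac1\varsigma .
$$

If $\hat C\ge5/4$, then $C_e(q_0)\ge1.24$. Lemma A.2 gives $C_e(q^{\varsigma})\ge1.19$ on $[1-\theta^2,1]$, so the derivative there exceeds $1/6$.

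If $\hat C\le3/4$, then $C_e(q_0)\le0.76$. Hence $C_e(q^{\varsigma})\le0.8$ on $[1,1+\theta^2]$, and the derivative there is below $-1/6$. Integrating proves the claim in both cases. ∎

**Lemma A.4 (Improve or accept).** *An attempt that ends with an improvement lowers $J$ by at least $\theta^2/20$. An attempt that accepts raises $J$ by at most $1/2$, and its output $(m,\Sigma)$ satisfies $\Sigma\preceq I$ and*

$$
\|L^\top(p-\alpha w)+m\|\le1, \tag{8}
$$

$$
A\big(\mathbb EF(X)-\mathrm{OPT}\big)\le\langle p,\ x+Lm-u\rangle+2, \tag{9}
$$

*where $X=x+L(m+SZ)$ and $p=A\,\mathbb E\nabla F(X)$.*

*Proof.* **Clipping.** Vary one eigenvalue $\varsigma$ of $S$ at a time. The expectation of $f$ is convex, even and $\Gamma$-Lipschitz in $\varsigma$, so it is nondecreasing for $\varsigma\ge0$. The derivative of $B$ is $\varsigma-1/\varsigma$. This is nonnegative for $\varsigma\ge1$ and at most $-\Gamma$ for $\varsigma\le1/(2\Gamma)$. Thus clipping does not increase $J$.

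**Improvements.** Lemma A.3 covers those made by a test. In Step 3, let $e=\gamma_0/\|\gamma_0\|$. The derivative of $a\mapsto J(m+Sa,\Sigma)$ along $e$ at $0$ is at least $\theta/2-\eta=0.4\,\theta$. By (7), its second derivative along the step is at most $4/3$. The decrease is at least $\theta^2/10-\theta^2/24\ge\theta^2/20$.

**Contraction.** Suppose $j$ is the first index with $\|\gamma_{j+1}\|>\|\gamma_j\|/2$. Then $\gamma_j\ne0$, since a zero increment is estimated exactly. The earlier residuals halve, so $\|a_j\|,\|a_{j+1}\|\le\theta$. Let $\bar M$ be the average of $M(a)$ over the segment $[a_j,a_{j+1}]$. Then

$$
\|\gamma_{j+1}-(I-\bar M)\gamma_j\|\le\eta\|\gamma_j\| .
$$

For $e=\gamma_j/\|\gamma_j\|$ and $e'=\gamma_{j+1}/\|\gamma_{j+1}\|$, this gives $e'^\top(I-\bar M)e>\frac12-\eta>\frac13$. If both $e+e'$ and $e-e'$ passed their tests, polarization and (7) would give

$$
e'^\top(I-\bar M)e\le\tfrac1{12}\big(\|e+e'\|^2+\|e-e'\|^2\big)=\tfrac13 .
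$$

So one of the two tests ends the attempt. In an accepting attempt, every residual therefore halves.

**Proof of (8).** On acceptance, $\|\hat g_{j_*}\|\le2\Gamma\|\gamma_{j_*}\|\le\theta$. The accumulated estimation error is at most $\eta+\eta\sum_j\|\gamma_j\|\le\theta$. Hence $\|\nabla_mJ\|\le2\theta$ at the accepted offset. This implies (8), because $\nabla_mJ=L^\top(p-\alpha w)+m$. The offset moved by at most $\theta$, so by convexity in $m$, $J$ rose by at most $2\theta^2\le1/2$.

**Proof of (9).** Let $e=Se_{d+1}/\|Se_{d+1}\|$. Write $Z=Ye+Z'$, where $Y=\langle e,Z\rangle$. The last coordinate of $SZ'$ is $\langle Se_{d+1},Z'\rangle=0$. Thus $SZ'=(\xi',0)$, where $\xi'$ is a centered Gaussian with covariance at most $I_d$.

Adding an independent Gaussian to $\xi'$ and applying Jensen's inequality gives $\mathbb EF(u+\xi')\le\mathrm{OPT}$. Since $X=x+Lm+Y\,LSe+\xi'$, convexity gives

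$$
F(X)-F(u+\xi')\le\langle\nabla F(X),\ x+Lm-u\rangle+Y\langle\nabla F(X),LSe\rangle .
$$

Multiply by $A$ and take expectations. The linear part of $f$ contributes nothing to (6), because $\mathbb EY=0$. So by (6) at the accepted offset, the last term becomes $e^\top M(a_{j_*})e-\|Se\|^2$. This is at most $4/3$, since $e$ passed its test. ∎

### A.3 The outer potential

For the state $(x,w,\Sigma)$ at the start of iteration $t$, define

$$
\mathcal E=\mathbb EF(x+LSZ)-\mathrm{OPT},\qquad z=w+\alpha(x-u),
$$

$$
\Psi_t=A_t\,\mathcal E+B(\Sigma)+\tfrac12\|w\|^2+\tfrac12\|z\|^2 .
$$

**Lemma A.5 (One outer iteration).** *If iteration $t$ is completed with $k$ improvements, then*

$$
\Psi_{t+1}\le\Psi_t+2-k\theta^2/20 .
$$

*Proof.* Let $(m,\Sigma')$ be the accepted pair and put $\mu=\|m\|$. A superscript $+$ denotes the next state. The updates give $z^+=z-\hat p/8$. Step 1 and (5) give $\|w\|,\|z\|,\|L\|\le W$.

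Since $L^\top y=(y,\langle w,y\rangle)$, inequality (8) bounds both $\|p-\alpha w\|$ and $|\langle p-\alpha w,w\rangle|$ by $\mu+1$. With $\alpha W\le1/8$ and $\|\hat p-p\|\le1/(2W)$, this yields

$$
\|p\|,\|\hat p\|\le\mu+2,\qquad -\langle p,w\rangle\le\mu+1,\qquad \|b\|\le\frac{\mu+1}4. \tag{10}
$$

We have $L^+T=L$. The next centered tube is therefore exactly the accepted tube, and $\mathcal E^+=\mathbb EF(X)-\mathrm{OPT}$. We now bound four changes.

*The attempts.* Lemma A.4 gives

$$
A\mathcal E^++B(\Sigma')\le A\mathcal E+B(\Sigma)+\alpha\langle w,Lm\rangle-\frac{\mu^2}2+\frac12-\frac{k\theta^2}{20}. \tag{11}
$$

*The shear.* Let $(\xi,s)\sim\mathcal N(0,\Sigma')$. Since $\det T=1$ and $\Sigma'\preceq I$,

$$
B(\Sigma^+)-B(\Sigma')=\tfrac12\mathbb E\big[\|\xi-sb\|^2-\|\xi\|^2\big]\le\|b\|+\tfrac12\|b\|^2. \tag{12}
$$

*The predicted direction.* Expanding $\|w+b\|^2$ and using (10),

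$$
\tfrac12\|w^+\|^2-\tfrac12\|w\|^2\le-\alpha\langle w,Lm\rangle+\tfrac18\big(\mu+\tfrac32\big)+\tfrac12\|b\|^2. \tag{13}
$$

*The weight and the comparator.* Use $A^+-A=\alpha A/8$, inequality (9), and the identity $\alpha(x^+-u)=z-w+\alpha Lm$. They give

$$
\begin{aligned}
&(A^+-A)\mathcal E^++\tfrac12\|z^+\|^2-\tfrac12\|z\|^2\\
&\quad\le\tfrac18\Big(\langle p-\hat p,z\rangle-\langle p,w\rangle+\alpha\langle p,Lm\rangle+2\alpha\Big)+\tfrac1{128}\|\hat p\|^2\\
&\quad\le\frac{\mu+2}8+\frac{\mu(\mu+2)}{64}+\frac{(\mu+2)^2}{128}.
\end{aligned} \tag{14}
$$

Add (11)–(14). The terms $\alpha\langle w,Lm\rangle$ cancel, and (10) leaves

$$
\Psi_{t+1}-\Psi_t+\frac{k\theta^2}{20}\le-\frac{53}{128}\mu^2+\frac{11}{16}\mu+\frac{41}{32}\le2 .\qquad∎
$$

### A.4 Proof of Theorem 4.3

Initially $\mathcal E=\mathbb E[F(Z)-F(u+Z)]\le GD$. By (5), $\Psi_0\le n+n/2$. If $k_t$ improvements precede iteration $t$, Lemma A.5 gives

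$$
\Psi_t\le4n-k_t\theta^2/20. \tag{15}
$$

By Jensen's inequality, the loss at the center of a tube is at most the average loss over that tube. It remains to bound this average at each of the three exits.

1. *All $n$ iterations finish.* Then $A_n\mathcal E\le4n$, so $\mathcal E\le\epsilon$.
2. *Step 1 returns.* Then $\|w\|>4\sqrt n$, or else $\|z\|>4\sqrt n-\alpha D\ge3\sqrt n$. The quadratic terms of $\Psi_t$ exceed $4n$, so (15) forces $\mathcal E<0$.
3. *The $U$-th improvement occurs.* Let $(m,\Sigma')$ be the current pair, and let $\mathcal E'$ be the average loss over its tube minus $\mathrm{OPT}$. By (15) and Lemma A.4,
$$A\mathcal E'+B(\Sigma')+\Big[\tfrac12\|m\|^2-\alpha\langle w,Lm\rangle+\tfrac12\|w\|^2\Big]\le4n-\frac{U\theta^2}{20}\le0 .$$
The bracket is nonnegative because $\alpha\|L\|\le1$. Hence $\mathcal E'\le0$.

In every case $F(\hat x)\le\mathrm{OPT}+\epsilon$.

By Appendix A.1, the protocol uses $O(n\ell^2\log(n\ell/\delta))$ rounds, with $K=O((G^2+\sigma^2/N)\,n^3\ell/\epsilon^2)$. Substitute $n=O(\ell^2D^{2/3})$. Finally, undo the rescaling by replacing $(G,\sigma,D)$ with $(Gh,\sigma h,D/h)$. ∎

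## Appendix B: Lower Bounds

In both lower bounds we fix the protocol's randomness and draw a random instance. Averaging then gives a fixed instance that is hard for the randomized protocol.

### B.1 Proof of Theorem 4.4

We use the chain with dead zones of Woodworth and Srebro (2016), split between clients as in Arjevani and Shamir (2015). A wall, in the spirit of Bubeck et al. (2019), makes distant queries uninformative.

**Construction.** Rescale so that $h=1$ and $G=4Q$. Put

$$
\rho=25\sqrt{\log(2NKQ)},\qquad \beta=4Q\rho,\qquad d_0=\lceil4\beta^2\rceil .
$$

Write $x=(x_1,\dots,x_Q)$ with $x_k\in\mathbb R^{d_0}$, and let $\|x\|_*=\max_k\|x_k\|$. Draw $v_1,\dots,v_Q$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. Set $y_0=\beta$ and $y_k=\langle v_k,x_k\rangle$. Define the links and the wall by

$$
\psi_k(x)=(y_{k-1}-y_k-2\rho)_+\quad(1\le k\le Q),\qquad V(x)=4Q\big(\|x\|_*-2\sqrt{d_0}\big).
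$$

Client $i$ holds

$$
F_i=\max\Big\{\sum_{k\equiv i\ (\mathrm{mod}\ 2)}\psi_k,\ V\Big\}.
$$

These functions are convex and $4Q$-Lipschitz. The oracle returns the value and the subgradient of least norm, both of which are determined locally.

Each sum of links is at most $\beta+Q\|x\|_*$. Hence $F_i=V$ near every point with $\|x\|_*\ge3\sqrt{d_0}$. Call such points *far*.

**The target value.** Let $u=\beta(v_1,\dots,v_Q)$. Then $\|u\|=\beta\sqrt Q\le D$ and $\mathbb E\psi_k(u+Z)\le1$. Since $\beta\le\sqrt{d_0}/2$, Gaussian concentration gives

$$
\mathbb EV(u+Z)_+\le4Q\sum_k\mathbb E\big(\|Z_k\|-\tfrac32\sqrt{d_0}\big)_+\le4Q^2e^{-d_0/8}\le Q .
$$

Thus $\mathrm{OPT}+\epsilon\le2Q+4Q=6Q$.

Far points have $F\ge4Q\sqrt{d_0}>6Q$. Each parity class contains at least a third of the clients. So any point with $|y_Q|<\rho$ satisfies

$$
F\ge\tfrac13\sum_k\psi_k\ge\tfrac13(\beta-\rho-2Q\rho)\ge\tfrac13Q\rho>6Q .
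$$

**One link per round.** Consider an auxiliary run in which all links $k>t$ are deleted during round $t$. There are two kinds of client in that round.

- A client that owns link $t$ makes queries that depend only on $v_1,\dots,v_t$. Its deleted links involve only $v_{t+1},\dots,v_Q$.
- Any other client makes queries that depend only on $v_1,\dots,v_{t-1}$. Its deleted links involve only $v_t,\dots,v_Q$.

So every query is independent of each direction in that client's deleted links. After fewer than $Q$ rounds, the output is also independent of $v_Q$.

For a point that is not far and is independent of $v_k$, Hoeffding's inequality gives $\Pr(|y_k|\ge\rho)\le2e^{-\rho^2/18}$. There are at most $2NKQ^2$ relevant pairs of a point and a direction. With probability at least $2/3$, all such pairs satisfy $|y_k|<\rho$.

On this event, every deleted link vanishes near each query that is not far, and far queries see only $V$. By induction over the queries, the true and auxiliary runs coincide. Their common output is far or has $|y_Q|<\rho$, so the protocol fails. ∎

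### B.2 Proof of Theorem 4.5

**Lower bound.** We use the sign-guessing construction of Nemirovski and Yudin (1983) and Braun et al. (2017). Rescale so that $G=1$ and $h=1/(4\sqrt{2\log(2Q)})$. Then $D\ge\sqrt Q$.

Give every client the function $\|x-c\|_\infty$, with $c$ uniform in $\{\pm1\}^Q$. Taking $u=c$ shows that

$$
\mathrm{OPT}+\epsilon\le h\sqrt{2\log(2Q)}+h\le\tfrac12 .
$$

A successful output must therefore agree with $c$ in every sign.

To answer a query $x$, scan the pairs $(k,j)\in[Q]\times\{\pm1\}$ in decreasing order of $|x_k-j|$, breaking ties in a fixed way. Reveal $c_k$ for each scanned pair, and stop at the first pair with $c_k=j$. That pair determines the value and a subgradient.

Each newly revealed sign stops the scan with conditional probability $1/2$. A round thus reveals at most two new signs in expectation, and the unrevealed signs remain independent and uniform. By Markov's inequality, $Q/16$ rounds reveal more than $Q/2$ signs with probability at most $1/4$. The success probability is at most $1/4+2^{-Q/2}<1/3$.

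**Upper bound.** We use two published facts.

- A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ (Kwapień, 1994).
- A halfspace containing the centroid of a log-concave probability measure has mass at least $1/e$ (Lovász and Vempala, 2007).

Let $u$ attain (2), let $\mathcal C=\{F\le\mathrm{OPT}\}$, and let $\pi=\mathcal N(0,h^2I)$. The first fact gives $\mathcal N(u,h^2I)(\mathcal C)\ge1/2$. Cauchy–Schwarz applied to the likelihood ratio then gives $\pi(\mathcal C)\ge\frac14e^{-D^2/h^2}$.

Start with the region $\mathbb R^d$. In each round, query the centroid of $\pi$ restricted to the current region, and cut the region with the subgradient. If the query lies outside $\mathcal C$, the cut retains $\mathcal C$ and multiplies the mass by at most $1-1/e$. Hence one of the first $O(D^2/h^2)$ queries lies in $\mathcal C$. Output the query with the smallest value. ∎
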